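\documentclass{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\hX{{\widehat X}}
\def\tr{{\mathop{\rm tr}\nolimits\,}}
\def\sgn{{\mathop{\rm sgn}\nolimits}}
\def\qed{\vrule height8pt width3pt depth0pt}
\newcommand{\rms}[1]{[\![#1]\!]}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newenvironment{proof}{\noindent{\it Proof.} }{\qed\vskip0.05in}

\begin{document}

\title{Hyperplane splits suffice for random projection trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random projection trees are known to quantize well when the data have low
covariance dimension $d$. The known guarantee requires a special split that removes
outliers, requires $d$ directions to carry nearly all the variance, and requires
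this of the tree's own random cells. The first two requirements are removed here by
a contraction inequality that holds for every distribution of finite variance. The
third is removed for the original tree, used as a variable-rate quantizer.
\end{abstract}

\section{Introduction}

A vector quantizer for a distribution $P$ on $\R^D$ replaces a random point $X$ by
one of $k$ codewords, and is judged by its mean squared error. In general this
error decays no faster than $k^{-2/D}$. Dasgupta and Freund \cite{DF09} proposed a
simple way to do better when the data have intrinsic dimension $d \ll D$: cut the
data at the median of a random direction, recurse on both halves, and use the means
of the cells as codewords. This is the {\it random projection tree}, or
{\it RP tree}.

Their main theorem says that such a cut removes an $\Omega(1/d)$ fraction of the
error of a cell, provided $d$ directions carry a $1-\epsilon$ fraction of its
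variance. Iterating gives error $k^{-\Omega(1/d)}$. The theorem has three
restrictions, which to our knowledge are also present in the later literature.
\begin{enumerate}
\item The cell must have no outliers. Cells with outliers are cut by a sphere
instead, so the tree that is analyzed is not the simple one just described.
\item The parameter $\epsilon$ must be below a small constant.
\item The hypothesis concerns the cells, which are created by the algorithm. It is
not a condition on the data that can be stated before the tree is built.
\end{enumerate}

Our main result removes the first two restrictions. We exhibit a measure of cell
size, always within a factor of two of the average diameter, that a random median
cut contracts by
$$ 1 - \Omega\left( \frac{\tr \Sigma^2}{(\tr \Sigma)^2} \right) $$
in expectation, where $\Sigma$ is the covariance of the cell. Nothing is assumed
except that $\Sigma$ exists. It follows that the tree with only hyperplane cuts has
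error $k^{-\Omega((1-\epsilon)^2/d)}$ for every $\epsilon<1$, even on unbounded,
heavy-tailed data.

Our second result addresses the third restriction. Suppose only that the
restrictions of $P$ to {\it balls} are nearly $d$-dimensional, on average. Then the
tree of Dasgupta and Freund can be pruned so that, at an average rate of $R$ bits,
its error is $2^{-\Omega(R/d)}$ times the variance, down to the noise level. Again
any fixed $\epsilon<1$ is allowed, and $D$ plays no role.

\section{Detailed overview}

\subsection{Covariance dimension}

All distributions in this paper have finite variance. A finite data set is
identified with the uniform distribution on it. If $Q$ has covariance $\Sigma$, with
eigenvalues $\lambda_1 \geq \lambda_2 \geq \cdots$, write
$$ V(Q) = \tr \Sigma, \qquad \Delta_A(Q) = \sqrt{2V(Q)}, \qquad
\gamma(Q) = \frac{\tr \Sigma^2}{(\tr \Sigma)^2}, $$
with $\gamma(Q)=0$ for a point mass. The {\it average diameter} $\Delta_A$ is the
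root mean square distance between two independent draws. The diameter of the
support, possibly infinite, is $\Delta(Q)$.

\begin{defn}[\cite{DF09,VKD09}]
$Q$ has {\em covariance dimension} $(d,\epsilon)$ if
$\sum_{i>d}\lambda_i \leq \epsilon \sum_i \lambda_i$. It has {\em local covariance
dimension} $(d,\epsilon,r)$ if this holds after conditioning on any ball of radius
$r$ and positive mass.
\label{def:cov}
\end{defn}
Throughout, $d \geq 1$ and $0 \leq \epsilon<1$. By the Cauchy-Schwarz inequality,
covariance dimension $(d,\epsilon)$ implies $\gamma(Q) \geq (1-\epsilon)^2/d$, unless
$Q$ is a point mass.

\subsection{Two kinds of tree}

We identify a cell with the distribution $Q$ of the data that reach it. As in the
analysis of \cite{DF09}, every split is into exact halves, with any mass at the
median shared between the sides. Formally, a {\it bisection} of $Q$ is a function
$s:\R^D \to [-1,1]$ with $\E_Q\, s(X)=0$. The children are the distributions
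$Q_\pm = (1\pm s)Q$, and a point $x$ moves to $Q_\pm$ with probability
$(1\pm s(x))/2$. To split at a median $M$ of a function $f$, set $s=1$ where $f>M$,
set $s=-1$ where $f<M$, and use the constant that gives mean zero where $f=M$.
\begin{itemize}
\item A split {\it by projection} uses $f(x)=U\cdot x$, where $U\sim N(0,I_D)$ is
independent of the directions at earlier levels. Cells on the same level may share
a direction.
\item A split {\it by distance} uses $f(x)=\|x-\mu\|$, where $\mu$ is the mean of $Q$.
\end{itemize}
The {\it plain tree} always splits by projection. The {\it two-rule tree} of
\cite{DF09} does so when $\Delta^2(Q)\leq c\,\Delta_A^2(Q)$, for a constant $c>4$, and
splits by distance otherwise. In the latter case $M^2 \leq 2V(Q)$ by Markov's
inequality, so, as in \cite[Lemma 4]{DF09}, the inner child satisfies
\begin{equation}
\Delta^2(Q_-) \ \leq\ 8V(Q) \ \leq\ (4/c)\,\Delta^2(Q).
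\label{eq:inner}
\end{equation}

Let $P=P_0,P_1,P_2,\ldots$ be the cells visited by a random point $X\sim P$. Given
the tree, each is a uniformly random child of the one before. Level $n$ has
$k=2^n$ cells, and its expected quantization error is $\E\, V(P_n)$.

\subsection{Main result}

Theorem 2 of \cite{DF09} states that a split by projection contracts $\Delta_A^2$ by
a factor $1-\Omega(1/d)$ in expectation, provided that $\Delta^2\leq c\Delta_A^2$ and
that the cell has covariance dimension $(d,\epsilon)$ with $\epsilon$ small. We prove
the following.

\begin{thm}
There are an absolute constant $c_0>0$ and a functional $\Delta_*$, satisfying
$\Delta_A \leq \Delta_* \leq 2\Delta_A$, such that the following holds. Let $Q$ be any
distribution of finite variance, in any dimension, and let $Q'$ be a uniformly random
child of $Q$.
\begin{itemize}
\item Under any bisection, $\E\,\Delta_*(Q') \leq \Delta_*(Q)$.
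\item Under a split by projection,
$\E\,\Delta_*(Q') \leq \left(1-c_0\,\gamma(Q)\right)\Delta_*(Q)$.
\end{itemize}
The second expectation is over both the direction and the child.
\label{thm:main}
\end{thm}

\begin{cor}
For every $P$ and $n$, the plain tree satisfies
$$ \E\left[ \Delta_A(P_n)\, \exp\Big(c_0 \sum_{j<n}\gamma(P_j)\Big)\right]
\ \leq\ 2\Delta_A(P). $$
If the cells $P_0,\ldots,P_{n-1}$ almost surely have covariance dimension
$(d,\epsilon)$, then for any $p>2$ the error with $k=2^n$ codewords is
$$ \E\,V(P_n) \ \leq\ 2\left(\E\|X-\E X\|^p\right)^{2/p}\,
k^{-c_0\frac{p-2}{p-1}\cdot\frac{(1-\epsilon)^2}{d}} . $$
\label{cor:rate}
\end{cor}
The plain tree has convex cells and never computes a diameter. If each level shares
a direction, its partition is determined by $\log_2 k$ random projections of the
data. The extension to all $\epsilon<1$ also applies to the two-rule tree
(Section~\ref{sec:finish}).

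The passage from $\Delta_A^2$ to $\Delta_*$ is forced by outliers. Appendix II shows
that Theorem~\ref{thm:main} is false for $\Delta_A$ itself, and false for every
functional comparable to $\Delta_A^2$. It also shows that the order $1/d$ is optimal.
We have not tried to optimize the constant; the proof gives $c_0=10^{-9}$.

\subsection{A hypothesis on the data instead of the cells}

Local covariance dimension is defined through balls, but the cells of a tree are not
balls, and low covariance dimension does not pass to subsets. Our second theorem uses
balls alone, and only in an average sense.

\begin{defn}
For $r>0$, draw $X\sim P$ and then $Y$ uniformly from the ball $B(X,r)$. Let
$\lambda_1\geq\lambda_2\geq\cdots$ be the covariance eigenvalues of $P$ conditioned on
$B(Y,r)$. We say $P$ has {\em average local covariance dimension $(d,\epsilon)$ with
noise $\tau$} if, for every $r>0$,
$$ \E\sum_{i>d}\lambda_i \ \leq\ \epsilon\, \E\sum_i\lambda_i + \tau^2 . $$
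\label{def:avg}
\end{defn}
This holds whenever $P$ has local covariance dimension $(d,\epsilon,r)$ for all
$r>\tau$, because a distribution on a ball of radius $r \leq \tau$ has variance at
most $\tau^2$.

To {\it prune} a tree is to declare some cells to be leaves. A point is then encoded
by the path to its leaf, so the rate of the quantizer is the average leaf depth
under $P$.

\begin{thm}
There is a constant $K$, depending only on $c$, for which the following holds. Let $P$
have variance $V$ and average local covariance dimension $(d,\epsilon)$ with noise
$\tau$. Put $q=1-\epsilon$. For any $\delta>0$ with $K\tau^2/q \leq \delta \leq V/2$, the
two-rule tree can be pruned so that its expected quantization error is at most
$\delta$ and its expected rate is at most
$$ K\cdot \frac{d+\ln(1/q)}{q^2}\cdot \ln\frac{V}{\delta}. $$
\label{thm:data}
\end{thm}
For a finite tree, the best tradeoff between rate and error over all prunings can be
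computed without knowing $d$, $\epsilon$ or $\tau$ \cite{CLG89}.

Two limitations should be noted. First, the hypothesis involves balls much larger than
the data, which cut it almost as halfspaces do. Appendix II shows that radii bounded by
a constant multiple of the diameter would not be enough. Second, Theorem~\ref{thm:data}
bounds the average depth. We do not know whether Definition~\ref{def:cov}, assumed at all
radii, gives the same rate at a fixed depth.

\subsection{Related work}

\subsubsection*{Partition trees}

The closest results are those of Dasgupta and Freund \cite{DF08,DF09}. Verma, Kpotufe
and Dasgupta \cite{VKD09} extended them to PCA and 2-means trees and derived bounds over
many levels. McCartin-Lim, McGregor and Wang \cite{MMW12} treated directions obtained by
power iteration. All of these analyses use the split by distance, and place the covariance
hypothesis on the cells. A different RP tree, with randomly perturbed thresholds, adapts to
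doubling dimension \cite{DF08,DK10}. That hypothesis constrains the whole support, whereas
covariance dimension allows a constant fraction of the variance to be arbitrary.

\subsubsection*{Gaussian observations}

The proof of Theorem~\ref{thm:main} uses Sheppard's arcsine formula \cite{S99}, familiar
from random hyperplane rounding \cite{GW95}. The proof of Theorem~\ref{thm:data} uses the
identity of Guo, Shamai and Verd\'u \cite{GSV05} between information and estimation error.
Decomposing a measure by a Gaussian observation, at an information cost controlled by its
covariance, is the method of stochastic localization; see Eldan \cite{E18}, where
$\tr\Sigma^2$ also appears as the rate at which variance decays. The quantity we bound is a
nonasymptotic form of the MMSE dimension of Wu and Verd\'u \cite{WV11}. The auxiliary
variable that turns a Gaussian into a ball is the one used in slice sampling \cite{N03}.

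\section{Splits by projection suffice}

\subsection{Proof outline}

Fix a cell $Q$ with mean $\mu$ and covariance $\Sigma$, and let $X\sim Q$. The difficulty
is that the median depends on $U$ in a way we cannot control. We avoid locating it at all.
\begin{enumerate}
\item[I.] We choose a center $z_*$ and attach two statistics to a bisection. A vector $F$
measures how the children differ in direction as seen from $z_*$, and a number $G$ measures
how they differ in spread.
\item[II.] For a random hyperplane through $z_*$, the vector $F$ is larger than $G$ by a
constant factor, in mean square. Sliding the hyperplane changes $F$ by no more than it
changes $G$. So wherever the median is, they cannot both be small.
\item[III.] A large $G$ reduces $\Delta_A$, by concavity of the square root. A large $F$
reduces a second functional of the same order as $\Delta_A$. Their sum is $\Delta_*$.
\end{enumerate}
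Three supporting lemmas, here and in Section~\ref{sec:data}, are proved in Appendix I.

\subsection{A center for the cell}

We use the center for cubic loss, in a form that needs only two moments.

\begin{lemma}
There is a point $z_*$ that, for every $a\in\R^D$, minimizes
$z\mapsto \E\left[\|X-z\|^3-\|X-a\|^3\right]$. It satisfies
$\E\left[\|X-z_*\|(X-z_*)\right]=0$ and, for every $a$,
$$ \|z_*-a\| \ \leq\ (1+\sqrt2)\left(\E\|X-a\|^2\right)^{1/2}. $$
\label{lem:center}
\end{lemma}
Write $Z=X-z_*$. For a bisection $s$, define
$$ F=\E\left[\,\|Z\|\,Z\,s(X)\right], \qquad G=\E\left[\,\|Z\|^2 s(X)\right]. $$

\subsection{Sliding the hyperplane}

\begin{lemma}
For a split by projection, $\E_U\left[\|F\|^2+G^2\right] \geq \frac{1}{72}\,\tr\Sigma^2$.
\label{lem:slide}
\end{lemma}
\begin{proof}
Let $s_0=\sgn(U\cdot Z)$, and define $F_0,G_0$ like $F,G$ but with $s_0$ in place of $s$.
If the threshold is above $U\cdot z_*$ then $s\leq s_0$ everywhere, and if it is below then
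$s\geq s_0$ everywhere. If it equals $U\cdot z_*$, then $s=s_0$ outside the event
$U\cdot Z=0$, and for almost every $U$ we have $\P[U\cdot Z=0,\,Z\neq0]=0$. In all cases,
$$ \|F-F_0\| \ \leq\ \E\left[\|Z\|^2\,|s-s_0|\right] \ =\ |G-G_0|. $$
Hence $\|F_0\|\leq\|F\|+|G|+|G_0|$. Writing $\rms{\cdot}$ for the root mean square norm
over $U$, we get
\begin{equation}
\rms{F}+\rms{G} \ \geq\ \rms{F_0}-\rms{G_0}.
\label{eq:cone}
\end{equation}

The right side does not involve the median. Let $Z'$ be an independent copy of $Z$. Put
$W=\|Z\|^2\|Z'\|^2$, and let $\rho$ be the cosine of the angle between $Z$ and $Z'$, or zero if
either vanishes. Sheppard's formula says that
$\E_U[\sgn(U\cdot Z)\,\sgn(U\cdot Z')]=\frac2\pi\arcsin\rho$. Therefore
$$ \rms{F_0}^2=\frac2\pi\,\E[W\rho\arcsin\rho], \qquad
\rms{G_0}^2=\frac2\pi\,\E[W\arcsin\rho]. $$
By the choice of center, $\E[W\rho]=\left\|\E[\|Z\|Z]\right\|^2=0$, so in the second formula we
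may replace $\arcsin\rho$ by $\arcsin\rho-\rho$. The power series of this function starts at
$\rho^3$ and has nonnegative coefficients summing to $\pi/2-1$. Thus
$$ |\arcsin\rho-\rho| \ \leq\ (\pi/2-1)\,\rho^2 \ \leq\ (\pi/2-1)\,\rho\arcsin\rho, $$
which gives $\rms{G_0}\leq\sqrt{\pi/2-1}\;\rms{F_0}\leq0.76\,\rms{F_0}$. Moreover, since
$\E ZZ^T=\Sigma+(\mu-z_*)(\mu-z_*)^T$,
$$ \rms{F_0}^2 \ \geq\ \frac2\pi\,\E(Z\cdot Z')^2 \ =\ \frac2\pi\,\tr\!\left[(\E ZZ^T)^2\right]
\ \geq\ \frac2\pi\,\tr\Sigma^2 . $$
By (\ref{eq:cone}), $\rms{F}+\rms{G}\geq\frac16(\tr\Sigma^2)^{1/2}$, and the lemma follows.
\end{proof}

\subsection{Turning $F$ and $G$ into a reduction in size}

The statistic $G$ is accounted for by the average diameter.

\begin{lemma}
If $V(Q)=1$, every bisection satisfies
$\frac12\left(\sqrt{V(Q_+)}+\sqrt{V(Q_-)}\right)\leq 1-G^2/62$.
\label{lem:G}
\end{lemma}

For $F$ we would like to use the optimal cubic loss, which drops when the children are allowed
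separate centers. That loss may be infinite, so we subtract the cubic loss about a reference
point. Call a triple $(a,\sigma,z)$ {\it admissible} if $a,z\in\R^D$, $\sigma>0$ and
$\|z-a\|\leq11\sigma$. Define
$$ \ell_{a,\sigma,z}(x)=\sigma+\frac{\|x-a\|^2}{\sigma}
+10^{-4}\cdot\frac{\|x-z\|^3-\|x-a\|^3}{\sigma^2},
\qquad
\Phi(Q)=\inf_{\rm admissible}\E_Q\,\ell_{a,\sigma,z}(X). $$
For an admissible triple, the mean value theorem and Cauchy-Schwarz give
$$ \left|\,\|x-z\|^3-\|x-a\|^3\right| \ \leq\ 33\sigma\,(\|x-a\|+11\sigma)^2
\ \leq\ 4026\,\sigma\,(\|x-a\|^2+\sigma^2), $$
so that
\begin{equation}
\ell_{a,\sigma,z}(x) \ \geq\ \frac12\left(\sigma+\frac{\|x-a\|^2}{\sigma}\right).
\label{eq:ell}
\end{equation}
Together with the choice $a=z=\mu$, this shows $\sqrt{V(Q)}\leq\Phi(Q)\leq2\sqrt{V(Q)}$.

\begin{lemma}
If $V(Q)=1$, every bisection satisfies
$\frac12\left(\Phi(Q_+)+\Phi(Q_-)\right)\leq\Phi(Q)-5\cdot10^{-7}\,\|F\|^2$.
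\label{lem:F}
\end{lemma}
\begin{proof}
The triple $(\mu,1,\mu)$ has expected loss 2, so in the infimum for $\Phi(Q)$ we need only
consider triples $(a,\sigma,z)$ of expected loss at most 2. Fix one, and let
$w=(\E\|X-a\|^2)^{1/2}\geq1$. By (\ref{eq:ell}), $\sigma+w^2/\sigma\leq4$, whence
$$ 1/4 \ \leq\ w/4 \ \leq\ \sigma \ \leq\ 4. $$
By Lemma~\ref{lem:center}, $\|z_*-a\|\leq10\sigma$, and replacing $z$ by $z_*$ does not
increase the expected loss.

The same lemma, applied at $\mu$, gives $\E\|Z\|^2=1+\|\mu-z_*\|^2\leq7$. So $v=F/30$ has
$\|v\|\leq1/4\leq\sigma$, and both triples $(a,\sigma,z_*\pm v)$ are admissible. We use them for
$Q_\pm$. The Hessian of $\|y\|^3$ has norm $6\|y\|$, so
$$ \|Z\mp v\|^3-\|Z\|^3 \ \leq\ \mp3\|Z\|\,Z\cdot v+3(\|Z\|+\|v\|)\|v\|^2 . $$
Multiply by $(1\pm s)/2$, add the two inequalities and take expectations. Since
$\E\|Z\|+\|v\|\leq3$, the right side is at most
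$-3F\cdot v+9\|v\|^2=-0.09\|F\|^2$. Therefore
$$ \frac{\Phi(Q_+)+\Phi(Q_-)}{2} \ \leq\
\E\,\ell_{a,\sigma,z}(X)-\frac{10^{-4}\cdot0.09}{\sigma^2}\,\|F\|^2 . $$
Now use $\sigma\leq4$ and take the infimum over triples.
\end{proof}

\subsection{Completing the proof}
\label{sec:finish}

\noindent{\it Proof of Theorem~\ref{thm:main}.}
Let
$$ \Delta_*=\Delta_A+\Phi/2 . $$
Then $\Delta_A\leq\Delta_*\leq(1+\sqrt2)\sqrt V\leq2\Delta_A$. There is nothing to prove for a
point mass. Otherwise, since $\Delta_*$ scales linearly with the data, we may take $V(Q)=1$.
By Lemmas~\ref{lem:G} and~\ref{lem:F}, every bisection satisfies
$$ \frac{\Delta_*(Q_+)+\Delta_*(Q_-)}{2} \ \leq\
\Delta_*(Q)-2.5\cdot10^{-7}\left(\|F\|^2+G^2\right). $$
This proves the first claim. For a split by projection, Lemma~\ref{lem:slide} shows that the
expected decrease is at least $3\cdot10^{-9}\gamma(Q)\geq10^{-9}\gamma(Q)\Delta_*(Q)$. \qed

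\medskip
\noindent{\it Proof of Corollary~\ref{cor:rate}.}
By Theorem~\ref{thm:main}, $\Delta_*(P_n)\exp(c_0\sum_{j<n}\gamma(P_j))$ is a supermartingale,
which gives the first claim. Under the covariance hypothesis, each level contracts
$\E\,\Delta_*$ by a factor $1-c_0(1-\epsilon)^2/d$. Writing $M_p=(\E\|X-\E X\|^p)^{1/p}$, we get
$$ \E\,V(P_n)^{1/2} \ \leq\ 2V(P)^{1/2}e^{-c_0(1-\epsilon)^2n/d}
\ \leq\ 2M_p\,k^{-c_0(1-\epsilon)^2/d}. $$
Also $\E\,V(P_n)^{p/2}\leq M_p^p$ by Jensen's inequality. With $\theta=(p-2)/(p-1)$, H\"older's
inequality gives
$\E\,V(P_n)\leq(\E\,V(P_n)^{1/2})^{\theta}(\E\,V(P_n)^{p/2})^{1-\theta}$, which yields the
second claim. \qed

\medskip
For the two-rule tree on bounded data, consider $(\Delta_*\Delta)^{1/2}$. Neither factor ever
increases in expectation. A split by projection contracts the first, and by (\ref{eq:inner}) a
split by distance contracts the second by $1/2+1/\sqrt c<1$. By Cauchy-Schwarz, under the same
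covariance hypothesis, every split contracts $(\Delta_*\Delta)^{1/2}$ by
$1-\Omega((1-\epsilon)^2/d)$. Since $V\leq\Delta(P)(\Delta_*\Delta)^{1/2}$ in every cell, this
tree has error $O(\Delta^2(P))\cdot k^{-\Omega((1-\epsilon)^2/d)}$ for all $\epsilon<1$.

\section{A pruned RP tree adapts to the dimension of the data}
\label{sec:data}

\subsection{Proof outline}

Let $X\sim P$ and $V=V(P)$. We connect balls to cells through a noisy observation
$Y_t=X+N/\sqrt t$, where $N\sim N(0,I_D)$ is independent of everything else. Define
$$ m(t)=\E\left\|X-\E[X\,|\,Y_t]\right\|^2, \qquad u(t)=t\,m(t). $$
The function $m$ is nonincreasing and at most $V$. By \cite[Theorem 2]{GSV05}, for any $X$ of
finite variance the mutual information, in nats, is
\begin{equation}
I(X;Y_t)=\frac12\int_0^t m(t')\,dt' .
\label{eq:immse}
\end{equation}
The proof of Theorem~\ref{thm:data} has two parts.
\begin{enumerate}
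\item[I.] Revealing one extra number turns the conditional law of $X$ given $Y_t$ into $P$
conditioned on a ball. This number carries little information. From
Definition~\ref{def:avg} we deduce that $u(t)=O(d)$ above the noise level, for fixed $\epsilon$.
\item[II.] As long as a cell is large compared with the error of estimating $X$ from $Y_t$, a
split by projection reveals $\Omega(1)$ nats about $Y_t$. The total revealed cannot exceed
$I(X;Y_t)$.
\end{enumerate}

\subsection{From balls to Gaussian noise}

Fix $t$ and write $Y=Y_t$. Let $L=\|N\|^2/2+\xi$, where $\xi$ is an independent exponential
variable of mean one. The joint density of $(N,L)$ is proportional to
$e^{-L}\,{\bf 1}(\|N\|^2\leq2L)$. So given $L$, the point $X$ has law $P$, and $Y$ is uniform on
$B(X,r)$ with $r=\sqrt{2L/t}$. Given $(Y,L)$, the law of $X$ is $P$ conditioned on $B(Y,r)$.

\begin{lemma}
$I(X;L\,|\,Y)\leq\ln(3+8u(t))$.
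\label{lem:radius}
\end{lemma}

\begin{lemma}
There is an absolute constant $\kappa$ such that, under the hypothesis of
Theorem~\ref{thm:data} and with $u_0=\kappa\,(d+\ln(1/q))/q^2$,
$$ m(t) \ \leq\ \max\left\{\frac{2u_0}{t},\ \frac{2\tau^2}{q}\right\}
\qquad\mbox{for all $t>0$.} $$
\label{lem:mmse}
\end{lemma}
\begin{proof}
Suppose $m(t)>2\tau^2/q$. Let $t'=qt/8$, and let $Y'=X+N'/\sqrt{t'}$ be a second observation with
independent noise. The average $(tY+t'Y')/(t+t')$ is a sufficient statistic for $X$, and has the
same joint law with $X$ as $Y_{t+t'}$. By (\ref{eq:immse}) and the chain rule,
$$ t'\,m(t+t') \ \leq\ 2I(X;Y'\,|\,Y) \ \leq\ 2I(X;L\,|\,Y)+2I(X;Y'\,|\,Y,L). $$
Let $\lambda_1\geq\lambda_2\geq\cdots$ be the covariance eigenvalues of $X$ given $(Y,L)$. These
obey Definition~\ref{def:avg} conditionally on $L$, and $\E\sum_i\lambda_i\leq m(t)$. Gaussians
maximize entropy for a given covariance, so
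$2I(X;Y'\,|\,Y,L)\leq\E\sum_i\ln(1+t'\lambda_i)$. Use $\ln(1+y)\leq1/4+y/2$ for $i\leq d$, and
$\ln(1+y)\leq y$ for $i>d$. This gives
\begin{eqnarray*}
2I(X;Y'\,|\,Y,L)
& \leq & \frac d4+\frac{t'}2\,\E\Big[\sum_i\lambda_i+\sum_{i>d}\lambda_i\Big] \\
& \leq & \frac d4+\frac{t'}2\left((1+\epsilon)m(t)+\tau^2\right)
\ \leq\ \frac d4+t'\left(1-\frac q4\right)m(t).
\end{eqnarray*}
Apply Lemma~\ref{lem:radius} and divide by $t'm(t)=q\,u(t)/8$:
$$ \frac{m(t+t')}{m(t)} \ \leq\ 1-\frac q4+\frac{16\ln(3+8u(t))+2d}{q\,u(t)} . $$
The last term decreases with $u(t)$. For $\kappa\geq1$ we have
$\ln(3+8u_0)\leq(3+\ln 11\kappa)(d+\ln(1/q))$, so if $\kappa$ is large enough this term is at most
$q/8$ whenever $u(t)\geq u_0$. In that case $u(t+t')\leq(1+q/8)(1-q/8)u(t)\leq u(t)$. If instead
$u(t)<u_0$, then $u(t+t')\leq(1+q/8)u(t)\leq2u_0$. We have shown that
$$ m(t)>2\tau^2/q \ \mbox{ and }\ u(t)\leq2u_0
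\quad\Longrightarrow\quad u((1+q/8)t)\leq2u_0 . $$

Now take any $t$ with $m(t)>2\tau^2/q$, and let $t_j=t(1+q/8)^{-j}$. Each $t_j$ has
$m(t_j)>2\tau^2/q$, and $u(t_j)\leq t_jV\leq2u_0$ for large $j$. Downward induction on $j$ gives
$u(t)\leq2u_0$.
\end{proof}

\subsection{From Gaussian noise to the tree}

\begin{lemma}
Let $Y$ be any observation of $X$, independent of the randomness of the tree, and let
$\hX=\E[X\,|\,Y]$. Suppose $\E\|X-\hX\|^2\leq\delta_0$, where $0<\delta_0\leq V$. Then the two-rule
tree can be pruned so that its expected error is at most $(4\pi c+1)\delta_0$ and its expected rate
is at most
$$ 32\pi c\,I(X;Y)+4+\frac{2\,(1+\ln(8V/\delta_0))}{\ln(c/4)} . $$
\label{lem:prune}
\end{lemma}
\begin{proof}
For a cell $Q$, let $e(Q)$ be the expectation of $\|X-\hX\|^2$ given that $X$ reaches $Q$. On each
path, stop at the first cell with
$$ V(Q) \ \leq\ 4\pi c\,e(Q)+\delta_0 . $$
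We will bound the expected number of splits of each type before stopping. In particular almost every
path stops, and averaging the stopping condition over the leaves gives the error bound.

\medskip\noindent{\it Splits by projection.}
Consider a cell $Q$, with mean $\mu$, that is split by projection before stopping. Condition on
the earlier directions and on $X$ reaching $Q$; the direction $U$ is then independent of $(X,Y)$.
Let $b=\pm1$ indicate the child taken, let $M$ be the median, and let $X'\sim Q$ be an independent
draw. Then
$$ \E[b\,U\cdot(X-\mu)] \ =\ \E|U\cdot X-M| \ \geq\ \frac12\,\E|U\cdot(X-X')|
\ =\ \frac{\E\|X-X'\|}{\sqrt{2\pi}}
\ \geq\ \frac{\Delta_A^2(Q)}{\sqrt{2\pi}\,\Delta(Q)} \ \geq\ \sqrt{\frac{V(Q)}{\pi c}} . $$
Put $\beta=\E[b\,|\,Y,U]$. Since $e(Q)\leq V(Q)/4\pi c$, we have $\E\|\hX-\mu\|^2\leq4V(Q)$, and so
$$ \E[b\,U\cdot(X-\mu)] \ =\ \E[b\,U\cdot(X-\hX)]+\E[\beta\,U\cdot(\hX-\mu)]
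\ \leq\ \frac12\sqrt{\frac{V(Q)}{\pi c}}+2\sqrt{V(Q)\,\E\beta^2}. $$
Hence $\E\beta^2\geq1/(16\pi c)$. Given $U$, the sign $b$ is fair, so Pinsker's inequality gives
$I(b;Y\,|\,U)\geq\E\beta^2/2\geq1/(32\pi c)$.

Let $b_0,b_1,\ldots$ be the signs along the path of $X$, and let ${\cal U}$ denote all the directions
in the tree. By the chain rule and the data processing inequality,
$$ \sum_j I(b_j;Y\,|\,b_0,\ldots,b_{j-1},{\cal U}) \ \leq\ I(X;Y). $$
The $j$th term is at least $1/(32\pi c)$ times the probability that $P_j$ is split by projection
before stopping. So the expected number of such splits is at most $32\pi c\,I(X;Y)$.

\medskip\noindent{\it Splits by distance.}
Let $J$ count the moves to an inner child before stopping. Each split by distance produces such a move
with conditional probability $1/2$, so the expected number of these splits is $2\E J$. Put
$V_{\max}=\sup_jV(P_j)$. By (\ref{eq:inner}), the first inward move leaves $\Delta^2\leq8V_{\max}$, and
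each later one multiplies $\Delta^2$ by at most $4/c$. Diameters never increase, and every cell that is
split has $\Delta^2>\delta_0$. Thus
$$ J \ \leq\ 2+\frac{\ln(8V_{\max}/\delta_0)}{\ln(c/4)} . $$
Finally, $V(P_j)$ is a nonnegative supermartingale, so $\P[V_{\max}\geq e^xV]\leq e^{-x}$ and
$\E\ln(V_{\max}/V)\leq1$.
\end{proof}

\medskip
\noindent{\it Proof of Theorem~\ref{thm:data}.}
Let $\delta_0=\delta/(4\pi c+1)$, which is at least $2\tau^2/q$ if $K$ is large enough, and let
$T=2u_0/\delta_0$. By Lemma~\ref{lem:mmse}, $m(t)\leq\min\{V,2u_0/t\}$ for all $t\leq T$. Hence
$m(T)\leq\delta_0$, and (\ref{eq:immse}) gives $I(X;Y_T)\leq u_0(1+\ln(V/\delta_0))$. Apply
Lemma~\ref{lem:prune} to $Y_T$, and use $\ln(V/\delta)\geq\ln2$ to absorb the additive constants. \qed

\section{Appendix I: Remaining proofs}

\subsection{Proof of Lemma~\ref{lem:center}}

The integrand of $f(z)=\E[\|X-z\|^3-\|X-a\|^3]$ and its gradient are $O(1+\|X\|^2)$, locally uniformly
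in $z$. So $f$ is finite and convex, with $\nabla f(z)=-3\E[\|X-z\|(X-z)]$. Changing $a$ only adds a
constant to $f$. Let $r=\|z-a\|$ and $w=(\E\|X-a\|^2)^{1/2}$. Then
$$ \frac13(z-a)\cdot\nabla f(z)
\ \geq\ r^2\,\E\|X-z\|-r\,\E\left[\|X-z\|\,\|X-a\|\right]
\ \geq\ r^2(r-w)-r(r+w)w. $$
This equals $r(r^2-2rw-w^2)$, which is positive for $r>(1+\sqrt2)w$. Hence $f$ has a minimizer, and every
minimizer has zero gradient and lies within $(1+\sqrt2)w$ of $a$.

\subsection{Proof of Lemma~\ref{lem:G}}

Let $\nu=\E[(X-\mu)s(X)]$ and $\omega=\E[\|X-\mu\|^2s(X)]$. The children have means $\mu\pm\nu$ and
variances $1+x_\pm$, where $x_\pm=\pm\omega-\|\nu\|^2\in[-1,1]$. On this interval,
$$ \sqrt{1+x} \ =\ 1+\frac x2-\frac{x^2}{2(1+\sqrt{1+x})^2} \ \leq\ 1+\frac x2-\frac{x^2}{12}. $$
So the average of $\sqrt{V(Q_\pm)}$ is at most $1-\|\nu\|^2/2-\omega^2/12$. On the other hand,
$G=\omega+2(\mu-z_*)\cdot\nu$, and $\|\mu-z_*\|\leq5/2$ by Lemma~\ref{lem:center}. By Cauchy-Schwarz,
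$$ G^2 \ \leq\ (|\omega|+5\|\nu\|)^2 \ \leq\ (12+50)\left(\frac{\omega^2}{12}+\frac{\|\nu\|^2}{2}\right). $$

\subsection{Proof of Lemma~\ref{lem:radius}}

Write $u=u(t)$, $\hX=\E[X\,|\,Y]$ and $g=\sqrt t\,(\hX-X)$. Then $\E\|g\|^2=u$. The vector
$N-g=\sqrt t\,(Y-\hX)$ is a function of $Y$, hence orthogonal to $g$ in $L^2$. Therefore
$\E[N\cdot g]=u$.

We next bound $\E|N\cdot g|$. The map $y\mapsto\E[X\,|\,Y=y]$ is the gradient of the convex function
$t^{-1}\ln\E\exp(t\,y\cdot X-t\|X\|^2/2)$, so it is monotone. Let $N'$ be an independent copy of $N$, and
let $g'$ be computed from $(X,N')$ as $g$ is from $(X,N)$. Then $H=(N-N')\cdot(g-g')$ is nonnegative, and
$\E H=2u$. With $\bar g=\E[g\,|\,X]$, expanding the product gives
$$ N\cdot g \ =\ \E[H\,|\,X,N]+N\cdot\bar g-\frac12\,\E[H\,|\,X]. $$
It follows that $\E|N\cdot g|\leq3u+\sqrt u$.

The variable $L'=L-\|N-g\|^2/2=\xi+N\cdot g-\|g\|^2/2$ differs from $L$ by a function of $Y$, and
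$$ \E|L'| \ \leq\ 1+\frac72u+\sqrt u \ \leq\ \frac32+4u . $$
Let $h$ denote differential entropy. The Laplace law maximizes $h$ for a given mean absolute value, so
$h(L\,|\,Y)\leq h(L')\leq1+\ln(2\E|L'|)$. Since $h(L\,|\,X,Y)=h(\xi)=1$, we conclude that
$I(X;L\,|\,Y)\leq\ln(3+8u)$.

\section{Appendix II: Limits on the theorems}

\subsection{The functional and the rate in Theorem~\ref{thm:main}}

On the line, $\gamma=1$ for every cell that is not a point mass. Let $Q$ put mass $1-p$ at $0$ and $p/2$
at each of $\pm1$. It has variance $p$, and both children have variance $p(1-p)$. Letting $p\to0$ shows
that $\Delta_A$ itself need not contract by any fixed factor.

Next let $P$ put mass $p=2^{-n}$ at $1$ and the rest at $0$. At level $j\leq n$ of the plain tree, one
cell gives weight $2^jp$ to the point $1$ and all the others are point masses. The error is $p(1-2^jp)$,
which is still $p/2$ at level $n-1$. As $n$ is arbitrary, no functional within constant factors of
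$\Delta_A^2$ contracts by a fixed factor.

Finally, let $P$ be uniform on a $d$-dimensional ball, so that every cell has covariance dimension
$(d,0)$. A cell at level $n$ has a $2^{-n}$ fraction of the volume, and balls minimize variance for a
given volume. Hence $\Delta_A(P_n)\geq2^{-n/d}\Delta_A(P)$, and no functional comparable to $\Delta_A$ can
always contract by a factor smaller than $2^{-1/d}$.

\subsection{Large balls are needed in Theorem~\ref{thm:data}}

Fix an integer $R\geq1$ and $0<\epsilon<1$. Put $b=1/(6(R+1))$ and $p=\epsilon b^3/3$. Let
$e_0,\ldots,e_n$ be orthonormal. Let $P$ spread mass $1-p$ uniformly on the segment
$\{ae_0:|a|\leq1/2\}$, and mass $p$ uniformly on $e_1,\ldots,e_n$. Its diameter is at most $\sqrt2$. We
claim that $P$ has local covariance dimension $(d,\epsilon,r)$ for all $r\leq R$, with $d=16(R+1)^2+1$.

Consider a ball $B(y,r)$ with $r\leq R$. If it contains at most $d-1$ of $e_1,\ldots,e_n$, its data lie in
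a $d$-dimensional subspace. Otherwise $\|y\|\leq R+1$, so one of the $e_i$ it contains has
$y\cdot e_i\leq1/4$, and thus $r^2\geq\|y\|^2+1/2$. The ball then contains $ae_0$ for all $|a|\leq b$, since
$\|y-ae_0\|^2\leq\|y\|^2+1/3+b^2$. Before dividing by the mass of the ball, its total variance is therefore
at least $(1-p)\,2b^3/3\geq b^3/3$, while the variance orthogonal to $e_0$ is at most $p$. This proves the
claim.

Now take any binary tree quantizer, possibly random, with expected error at most $p/8$. Given
$X\in\{e_1,\ldots,e_n\}$, the codeword is at distance less than $1/\sqrt2$ from $X$ with probability at
least $3/4$. A codeword is that close to at most one $e_i$, and at most $\sqrt n$ leaves have depth
$\frac12\log_2n$ or less. So the expected rate is at least
$$ p\left(\frac34-\frac1{\sqrt n}\right)\frac{\log_2n}{2}. $$
This is unbounded as $n\to\infty$, although $d$, $\epsilon$ and the target error are fixed and the variance
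is bounded.

\end{document}
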